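# A Dichotomy Theorem for Constraint Satisfaction in the Homotopy Category

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fujii, Iwamasa and Kimura defined the constraint satisfaction problem (CSP) and its polymorphisms over any category with finite products. We show that these polymorphisms classify computational complexity in the homotopy category of spaces, where one seeks a continuous map whose restrictions lie in prescribed sets of homotopy classes. Let the domain be a Postnikov section of a finite, possibly disconnected, complex. Assume that its fundamental groups are linear (for example, trivial or finite), or more generally have boundedly many pairwise commuting non-abelian subgroups. Then the CSP of any finite set of finite relations is in P if some polymorphism satisfies the Siggers identity up to homotopy, and is NP-hard otherwise. The theorem of Bulatov and Zhuk, which the proof uses, is the case of discrete complexes. Some hypothesis on the fundamental groups is necessary: we exhibit an undecidable problem with a Siggers polymorphism.

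## 1 Introduction

### 1.1 Background

In the *constraint satisfaction problem* (CSP) one looks for a function $s\colon V\to D$ between finite sets that sends specified tuples of variables into specified relations. When the relations come from a fixed set $\mathcal D$, the complexity of the problem $\mathrm{CSP}(\mathcal D)$ depends only on the *polymorphisms* of $\mathcal D$, the operations $D^m\to D$ preserving every relation. A 4-ary operation $t$ is **Siggers** if
$$t(y,x,y,z)=t(x,y,z,x).\tag{1}$$

**Theorem 1.1** ([Bul17, Zhu20]; see [BKW17]). *Let $\mathcal D$ be a finite set of relations on a finite set. Then $\mathrm{CSP}(\mathcal D)$ is in P if $\mathcal D$ has a Siggers polymorphism, and is NP-complete otherwise.*

Fujii, Iwamasa and Kimura [FIK21] expressed solution sets and polymorphisms by right extensions and right liftings. This allowed them to define both in the quantaloid $\mathcal{QA}$, for any quantale $\mathcal Q$ and any category $\mathcal A$ with finite products. Their complexity classification concerns real-valued constraints on finite sets. It leaves open whether polymorphisms still govern complexity when $\mathcal A$ is changed.

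The homotopy category $\mathbf{Ho}$ of spaces is a demanding test. It has no faithful functor to sets [Fre70], its hom-sets between finite complexes can be infinite, and an identity such as (1) asserts only that a homotopy exists. Its CSPs are also natural problems.

**Example 1.2.** Let $C$ be a conjugacy class in a group $G$. Given a finite complex and some loops in it, is there a principal $G$-covering whose monodromy along each loop lies in $C$? Here the domain is $K(G,1)$, and $C$ is a relation of arity $S^1$. ∎

**Example 1.3.** Let $p$ be prime, $r\ge2$ and $K=S^{r-1}\cup_p e^r$. Maps $K\to S^r$ are classified by a degree in $\mathbb Z/p$. Given a finite complex $V$ and some maps $K\to V$, is there a map $V\to S^r$ having degree $1$ on each of them? ∎

### 1.2 Our results

Call a group **narrow** if there is a bound on the size of a family of its non-abelian subgroups that commute with one another elementwise. Every subgroup of $\mathrm{GL}_d$ over a field is narrow. Indeed, for such a family $H_1,H_2,\dots$, the centralisers of $H_1\cdots H_j$ in the matrix algebra form a strictly decreasing chain of subspaces. Thus finite, free and polycyclic groups are narrow. We write $P_nY$ for the $n$-th Postnikov section of $Y$.

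**Theorem 1.4.** *Let $Y$ be a nonempty finite complex whose components have narrow fundamental groups, and let $n\geq1$. Let $\mathcal D$ be a finite set of finite relations on $P_nY$, with finite complexes as arities. If $\mathcal D$ has a Siggers polymorphism in $\mathbf{Ho}$, then $\mathrm{CSP}(\mathcal D)$ is in P. Otherwise it is NP-hard.*

Passing to $P_nY$ amounts to bounding the dimension of the input. If the arities have dimension at most $n$, then the problem concerns maps from $(n+1)$-dimensional complexes to $Y$ itself. Nothing is assumed about the higher homotopy groups, and $\mathcal D$ need not contain constants. We cannot replace "NP-hard" by "NP-complete", since undecidable problems occur already for $Y=S^2$ [ČKM⁺14b].

The proof has three steps.

1. The unary polymorphisms can form an infinite monoid, so the usual passage to a core is unavailable. Instead we remove commutators, the action of $\pi_1$ and the rational Hurewicz kernel one degree at a time. Whenever this fails, we obtain NP-hardness and exclude Siggers polymorphisms.
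2. The resulting domain has finite quotients on which a chosen finite set of polymorphisms acts. On these quotients, identities up to homotopy yield a strict Siggers identity.
3. A solution in a finite quotient need not lift. We express the condition that it lifts by polynomially many invariant constraints of bounded arity, and then apply Theorem 1.1.

As an application, in each fixed dimension at least $2r$, Example 1.3 is in P if $r$ and $p$ are both odd or $r\in\{3,7\}$, and is NP-hard otherwise. We also classify a minimax version of the problem. Finally, we show that neither narrowness nor (unless P = NP) finiteness of the relations can simply be omitted.

**Related work.** The closest topological results concern the *extension problem*, which corresponds to the single relation $\{Y\to P_nY\}$. For simply connected targets it is in P in the stable range [ČKM⁺14a] and undecidable in general [ČKM⁺14b]. It is decidable for odd spheres [Vok17] and rational H-spaces [Man23], with no bound given on the running time. These results do not treat general relations. Related algebraic dichotomies concern equations over finite groups [GR02] and disjunctive linear constraints over $\mathbb Z$ [BMMM18].

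Taylor [Tay77] showed that nontrivial idempotent identities force fundamental groups to be abelian. The hardness criterion of Proposition 2.3 comes from promise CSPs [BBKO21], where fundamental groups have been used to select coordinates [KOWŽ23]. Lemma 4.1 is a classical property of profinite completion [AM69], and its device of killing torsion classes by multiplication also appears in [Vok17, Man23]. The third step is in the spirit of the short primitive positive definitions studied in [BK23].

**Outline.** Section 2 sets up the problem. Sections 3, 4 and 5 carry out the three steps. Section 6 contains the applications and counterexamples.

## 2 CSPs and polymorphisms in $\mathcal P\mathbf{Ho}$

Spaces are simplicial sets, and $[X,X']$ is the set of unpointed homotopy classes of maps between their realisations. A **finite complex** has finitely many nondegenerate simplices, and is given by listing them with their faces. Fix $n\ge1$, a nonempty finite complex $Y$, and its Postnikov section $Y\to D=P_nY$, with $D$ a Kan complex. We write $D=\coprod_{\alpha\in\Omega}D^\alpha$ for the decomposition into components.

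By obstruction theory, $[D^m,D]\cong[Y^m,D]$, and $[X,D]$ depends only on the $(n+1)$-skeleton of $X$. The map $[X,Y]\to[X,D]$ is bijective for $\dim X\le n$ and surjective for $\dim X\le n+1$. We replace arities and instances by their $(n+1)$-skeleta whenever convenient.

The following specialises [FIK21, Section 4] to the free quantaloid $\mathcal P\mathbf{Ho}$, whose morphisms are sets of homotopy classes.

**Definition 2.1.** A **relation** of arity $K$ is a subset $\rho\subseteq[K,D]$. A **language** $\mathcal D$ is a finite set of finite relations whose arities are finite complexes. An **instance** of $\mathrm{CSP}(\mathcal D)$ is a finite complex $V$ with a list of constraints $(K,x,\rho)$, where $\rho\in\mathcal D$ has arity $K$ and the **scope** $x\colon K\to V$ is a simplicial map. The task is to decide whether the solution set
$$\bigcap_{(K,x,\rho)}\rho\swarrow\{x\}=\{\,s\in[V,D]\mid s\circ x\in\rho\text{ for every constraint}\,\}$$
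is nonempty. For $m\geq1$, the $m$-ary **polymorphisms** of $\mathcal D$ are the elements of
$$\bigcap_{\rho\in\mathcal D}\rho\swarrow(\{\mathrm{pr}_i\}_{i=1}^m\searrow\rho)=\{\,f\in[D^m,D]\mid f(\rho,\dots,\rho)\subseteq\rho\text{ for all }\rho\in\mathcal D\,\}.\qquad∎$$

For an $a$-ary operation $f$ and $\sigma\colon[a]\to[b]$, the **minor** $f^\sigma$ is the $b$-ary operation $f(x_{\sigma(1)},\dots,x_{\sigma(a)})$.

**Lemma 2.2.** *Every finite system of identities $f^\sigma=g^\tau$ in unknown operations gives an instance of $\mathrm{CSP}(\mathcal D)$ that is solvable exactly when polymorphisms of $\mathcal D$ satisfy the system. For bounded arities it can be constructed in polynomial time.*

*Proof.* Take a copy of $Y^m$ for each $m$-ary unknown. For each $\rho\in\mathcal D$ of arity $K$, every element of $\rho^m\subseteq[K,D^m]$ lifts to a simplicial map $K'\to Y^m$ from an iterated subdivision of $K$. Attach the double mapping cylinder of $K\leftarrow K'\to Y^m$, and impose $\rho$ on this copy of $K$. The homotopy type is unchanged, and the solutions on this piece are the $m$-ary polymorphisms. For each identity between $b$-ary minors, attach a cylinder $Y^b\times\Delta^1$ along the maps induced by $\sigma$ and $\tau$. □

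A **$c$-selection** assigns to each $m$-ary polymorphism $f$, for all $m$, a nonempty set $\mathrm{Sel}(f)\subseteq[m]$ of size at most $c$, in such a way that $\mathrm{Sel}(f^\sigma)\subseteq\sigma(\mathrm{Sel}(f))$.

**Proposition 2.3.** *If $\mathcal D$ has a $c$-selection for some $c$, then $\mathrm{CSP}(\mathcal D)$ is NP-hard.*

*Proof.* We use the hardness of gap label cover [ALM⁺98, Raz98]. Its input is a bipartite graph with a map $\sigma_{uv}\colon[a]\to[b]$ on each edge $uv$. A labelling $l$ satisfies this edge if $\sigma_{uv}(l(u))=l(v)$. For suitable constants $a,b$, it is NP-hard to distinguish satisfiable inputs from those in which every labelling satisfies less than a fraction $1/c$ of the edges.

Apply Lemma 2.2 to the system $f_v=f_u^{\sigma_{uv}}$. A satisfying labelling gives a solution by projections. Conversely, given a solution, label each $v$ by any element of $\mathrm{Sel}(f_v)$ and each $u$ by a random element of $\mathrm{Sel}(f_u)$. Every edge is satisfied with probability at least $1/c$. □

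Call $\mathcal D$ **easy** if $\mathrm{CSP}(\mathcal D)$ is in P and $\mathcal D$ has a Siggers polymorphism. Call it **hard** if $\mathrm{CSP}(\mathcal D)$ is NP-hard and $\mathcal D$ has no Siggers polymorphism. We must show that one of these holds.

Suppose that a unary polymorphism factors as $D\xrightarrow{q}D'\xrightarrow{i}D$, where $D'$ is again $P_n$ of a finite complex. Put $\mathcal D'=\{q\rho\mid\rho\in\mathcal D\}$. Composition with $q$ and $i$ transfers solutions in both directions, and $t\mapsto q\circ t\circ i^{\times4}$ and $t'\mapsto i\circ t'\circ q^{\times4}$ transfer Siggers polymorphisms. So $\mathcal D$ is easy or hard exactly when $\mathcal D'$ is. We call languages **equivalent** if they are connected by such steps.

A language is **reduced** if every unary polymorphism permutes $\Omega$ and each relation.

**Lemma 2.4.** *Every language is equivalent to a reduced language on a union of components of its domain. If $\mathcal D$ is reduced and $q$ above is bijective on components, then $\mathcal D'$ is reduced.*

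*Proof.* Choose a unary polymorphism $e$ minimising $|e\Omega|+\sum_\rho|e\rho|$, and factor it through the union of the components in $e\Omega$. If $g$ is a unary polymorphism of $\mathcal D'$, then $igq$ is one of $\mathcal D$. By minimality, $g$ is injective on $e\Omega$ and on each $e\rho$. The second assertion follows by considering the same composite $igq$. □

## 3 Simplifying the domain

Call $D$ **$k$-split** if the following holds for every component and every $1\le j\le k$: the group $\pi_j$ is finitely generated and abelian, $\pi_1$ acts trivially on it, and the Hurewicz map $\pi_j\to H_j$ has finite kernel. In this section we reduce to $n$-split domains.

A **componentwise operation** of arity $m$ is a family $f$ of classes in $[(D^\alpha)^m,D^\alpha]$, one for each $\alpha$. For $I\subseteq[m]$, let $f_I$ be the unary componentwise operation obtained by putting one variable in the positions in $I$ and a constant in the others. The $f_j=f_{\{j\}}$ are the **axes** of $f$.

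**Definition 3.1.** A set $\mathcal N$ of unary componentwise operations is a **null class** if there is a constant $c$ such that every componentwise operation $f$ satisfies the following.

- (N1) If $f_j\in\mathcal N$ for all $j\in I$, then $f_I\in\mathcal N$. If $f_j\notin\mathcal N$ for exactly one $j\in I$, then $f_I\notin\mathcal N$.
- (N2) There are at most $c$ indices $j$ with $f_j\notin\mathcal N$. ∎

**Lemma 3.2.** *If $\mathcal D$ is reduced and some null class $\mathcal N$ contains no polymorphism of $\mathcal D$, then $\mathcal D$ is hard.*

*Proof.* For a polymorphism $f$ with diagonal $d_f(x)=f(x,\dots,x)$, put $f^\circ=d_f^{\,|\Omega|!-1}\circ f$. This is a polymorphism which restricts to a componentwise operation, and $f\mapsto f^\circ$ commutes with minors. Let $\mathrm{Sel}(f)=\{j\mid f^\circ_j\notin\mathcal N\}$. The diagonal of $f^\circ$ is a polymorphism, so $\mathrm{Sel}(f)$ is nonempty by (N1). The $j$-th axis of $(f^\sigma)^\circ$ is $f^\circ_{\sigma^{-1}(j)}$, so (N1) and (N2) show that $\mathrm{Sel}$ is a $c$-selection. Hence the problem is NP-hard.

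Suppose that $t$ is a Siggers polymorphism. Replace it by $t^\circ$, and let $d$ be its diagonal. Every componentwise Siggers operation $g$ satisfies $g_3=g_4$ and $g_2=g_{\{1,4\}}$. By (N1), it cannot have exactly one axis outside $\mathcal N$. Thus, if $g_{[4]}\notin\mathcal N$, at least two of its four axes lie outside $\mathcal N$.

Fix $N$. For a word $w\in[4]^j$ with $j\le N$, put $\psi_w=t_{w_1}\cdots t_{w_j}d^{N-j}$. For $j<N$, the Siggers operation
$$t_{w_1}\cdots t_{w_j}\circ t\circ(d^{N-j-1})^{\times4}$$
has diagonal $\psi_w$ and axes $\psi_{w1},\dots,\psi_{w4}$. Since $\psi_\emptyset=d^N\notin\mathcal N$, at least $2^N$ words of length $N$ have $\psi_w\notin\mathcal N$. But these $\psi_w$ are axes of a single operation, the composite of $t$ along the complete 4-ary tree of depth $N$. For large $N$ this contradicts (N2). □

**Lemma 3.3.** *Let $1\le k\le n$, let $D$ be $(k-1)$-split, and let $\mathcal D$ be reduced and not hard. If $k=1$, assume that the fundamental groups are narrow. Then $\mathcal D$ is equivalent to a reduced language on a $(k-1)$-split domain in which each $\pi_k$ is finitely generated and abelian, with trivial $\pi_1$-action.*

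*Proof.* For each component put $\Gamma=\pi_1$ if $k=1$, and $\Gamma=\pi_k\rtimes\pi_1$ if $k\ge2$. Let $\mathcal N$ consist of the unary componentwise operations whose image on every $\Gamma$ is abelian.

A componentwise operation $f$ induces homomorphisms $\Gamma^m\to\Gamma$, defined up to conjugation. Their restrictions $\phi_j$ to the factors have commuting images, and $f_I$ induces $\phi_I=\prod_{j\in I}\phi_j$. Hence $[\phi_Ix,\phi_Iy]=\prod_{j\in I}[\phi_jx,\phi_jy]$, which gives (N1). For $k=1$, (N2) follows from narrowness.

Let $k\ge2$, and fix a component. The ring $R=\mathbb Z[\pi_1]$ is commutative and Noetherian. The homology of the universal cover of the corresponding component of $Y$ is therefore finitely generated over $R$. The lower homotopy groups are finitely generated, so Serre's Hurewicz theorem [Ser53] shows that the $k$-th Hurewicz map of this cover has finitely generated kernel. Thus $\pi_k$ is a finitely generated $R$-module. By primary decomposition, it embeds in a finite direct sum $T$ of modules of finite length over localisations of $R$.

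Put $A_j=\phi_j(\pi_1)$. This group fixes $\phi_i(\pi_k)$ pointwise for $i\ne j$, and acts nontrivially on $\phi_j(\pi_k)$ if $\phi_j$ has non-abelian image. If $\phi_1,\dots,\phi_l$ all have non-abelian images, then the fixed parts of $T$ under $A_1\cdots A_j$, for $0\le j\le l$, decrease strictly. So $l$ is at most the sum of the lengths of the summands of $T$. This proves (N2).

By Lemma 3.2, $\mathcal N$ contains a polymorphism $e$. For $k=1$, it kills the commutator subgroup of each $\pi_1$, which is finitely generated as a normal subgroup. For $k\ge2$, it kills the submodule of each $\pi_k$ spanned by the elements $gx-x$, which is finitely generated over $R$. Attach $(k+1)$-cells to $Y$ along such generators, obtaining a finite complex $Y'$. Then $e$ factors through $P_nY'$. The lower homotopy and homology groups are unchanged, and $\pi_k$ is replaced by its abelianisation or its coinvariants. Lemma 2.4 completes the proof. □

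For the Hurewicz kernel we need Naslund's lemma on partition rank [Nas20]. Let $\ell\ge2$, let $S$ be finite, and let $\tau\colon S^\ell\to\mathbb Q$ be nonzero exactly on the diagonal. Suppose that $\tau$ is a sum of $N$ terms, each the product of a function of a nonempty proper subset of the arguments and a function of the remaining arguments. The lemma states that $N\ge|S|$.

**Lemma 3.4.** *Under the assumptions of Lemma 3.3, $\mathcal D$ is equivalent to a reduced language on a $k$-split domain.*

*Proof.* Apply Lemma 3.3 first. This suffices if $k=1$, so let $k\ge2$. Let $J^\alpha\subseteq\pi_k(D^\alpha)$ be the Hurewicz kernel. Let $\mathcal N$ consist of the unary componentwise operations sending each $J^\alpha$ to a finite group. If the axes of $f$ act on $\pi_k$ by $a_1,\dots,a_m$, then $f_I$ acts by $\sum_{j\in I}a_j$. This gives (N1).

For (N2), fix $\alpha$ and put $B=P_{k-1}D^\alpha$. This is a simple space with injective rational Hurewicz maps, so it is rationally a product of Eilenberg–Mac Lane spaces. Hence $H^*(B;\mathbb Q)$ is free graded-commutative on finitely many generators of degree less than $k$. The transgression of $P_kD^\alpha\to B$ is a linear map
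$$\kappa\colon\mathrm{Hom}(\pi_k,\mathbb Q)\to H^{k+1}(B;\mathbb Q)$$
whose kernel is the annihilator of $J^\alpha$. By naturality,
$$f^*\kappa(\lambda)=\sum_{j=1}^m\mathrm{pr}_j^*\,\kappa(\lambda a_j).\tag{2}$$
If $a_jJ^\alpha$ is infinite, then $\kappa(\lambda a_j)\ne0$ for some $\lambda$ in a fixed basis.

Fix such a $\lambda$ and a nonzero monomial $y_1\cdots y_\ell$ of degree $k+1$ in the generators, so that $2\le\ell\le k+1$. There are finitely many choices of these data. It suffices to bound the set $S$ of indices $j$ for which the monomial occurs in $\kappa(\lambda a_j)$.

Write $y^{(j)}=\mathrm{pr}_j^*y$. Using graded partial derivatives, define a rational number
$$\tau(j_1,\dots,j_\ell)=\frac{\partial}{\partial y_1^{(j_1)}}\cdots\frac{\partial}{\partial y_\ell^{(j_\ell)}}\,f^*\kappa(\lambda)\qquad(j_1,\dots,j_\ell\in S).$$
By (2), $\tau$ is nonzero exactly on the diagonal. On the other hand, $\kappa(\lambda)$ is a sum of some number $c_1$ of products of two classes of positive degree, and hence so is $f^*\kappa(\lambda)$. Expand $\tau$ by the Leibniz rule. For degree reasons, each factor in a nonzero term receives at least one derivative and becomes a scalar. Naslund's lemma gives $|S|\le2^\ell c_1$, proving (N2).

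By Lemma 3.2, $\mathcal N$ contains a polymorphism $e$. Attach $(k+1)$-cells to $Y$ along finitely many generators of each finite-index subgroup $J^\alpha\cap\ker e_*$ of $J^\alpha$. Then $e$ factors through $P_n$ of the new complex. The groups $H_j$ for $j\le k$ and $\pi_j$ for $j<k$ are unchanged, and the $k$-th Hurewicz kernels become finite. □

Lemma 2.4, followed by Lemma 3.4 for $k=1,\dots,n$, gives the following.

**Proposition 3.5.** *If the fundamental groups of $D$ are narrow, then every language on $D$ is hard or is equivalent to a reduced language on an $n$-split domain.*

## 4 Finite models and strict identities

In this section and the next, until the proof of Theorem 1.4, we assume that

> (∗) $D$ is $n$-split, $\mathcal D$ is reduced, and $\mathcal D$ has no $1$-selection.

By compactness, there is then a finite set $\Phi$ of polymorphisms satisfying a system $\Xi$ of identities $g=f^\sigma$ that projections cannot satisfy. A **term** is a composite of members of $\Phi$ and projections.

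### 4.1 Reduction modulo $M$

Put $\Lambda_k^\alpha=\pi_k(D^\alpha)/\text{torsion}$. Since $D$ is $n$-split, there are classes $y_k^\alpha\in H^k(D^\alpha;\Lambda^\alpha_k\otimes\mathbb Q)$ inducing the canonical maps on $\pi_k$. Their coordinates freely generate $H^*(D^\alpha;\mathbb Q)$. If an operation $f$ sends $D^{\alpha_1}\times\dots\times D^{\alpha_m}$ to $D^\beta$, then
$$f^*y^\beta_k=\sum_{i=1}^m a_i\,\mathrm{pr}_i^*y_k^{\alpha_i}+(\text{a polynomial in the classes of lower degree}),\tag{3}$$
where the maps $a_i\colon\Lambda_k^{\alpha_i}\to\Lambda_k^\beta$ are induced by $f$.

For $k=1,\dots,n$ in turn, choose integral classes $\varphi^\alpha_k\in H^k(D^\alpha;\Lambda_k^\alpha)$ representing a common positive multiple of the $y_k^\alpha$. We can arrange that they satisfy (3) integrally, with integer polynomials, for all $f\in\Phi$: first clear denominators, and then multiply again to kill the torsion errors. No multiplication is needed for $k=1$.

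Let $K(\Lambda,k)$ be the standard minimal simplicial abelian group, for which simplicial maps $X\to K(\Lambda,k)$ are normalised $k$-cocycles on $X$. Put
$$E^\alpha=\prod_{k=1}^nK(\Lambda^\alpha_k,k),\qquad E=\coprod_\alpha E^\alpha,$$
and let $E/M$ be the result of reducing the coefficients modulo $M$. The classes $\varphi_k^\alpha$ define a map $\varphi\colon D\to E$. Reading the integral version of (3) with cup products of cocycles gives simplicial operations $f_E$ on $E$, for $f\in\Phi$. They descend to every $E/M$, and $\varphi\circ f=f_E\circ\varphi^{\times m}$ in $\mathbf{Ho}$.

A **periodic space** is a pullback $X=A\times_{A/M_0}Z$, where $A$ is a finite product of groups $K(\mathbb Z,k)$ with $k\geq 1$, and $Z$ is finite in each degree. For $M_0\mid M$ put $X/M=A/M\times_{A/M_0}Z$. A map or cochain on $X$ is **periodic** if it factors through some $X/M$. Finite products of periodic spaces are periodic.

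**Lemma 4.1.** *For a periodic space $X$ and a finite abelian group $G$, the inclusion of the periodic cochains in $C^*(X;G)$ is a quasi-isomorphism.*

*Proof.* For each $j>0$, multiplication by some positive integer on $A$ induces zero on $H^j(A;G)$. To see this for $G=\mathbb F_p$, write the identity of the connected Hopf algebra $H^*(A;\mathbb F_p)$ as $\epsilon+\nu$, where $\epsilon$ is the unit for convolution. Multiplication by $p^r$ induces $(\epsilon+\nu)^{*p^r}=\epsilon+\nu^{*p^r}$, and $\nu^{*p^r}$ vanishes in degrees below $p^r$. The general case follows by induction on a composition series of $G$.

Now take the direct limit of the Serre spectral sequences of the fibrations $MA\to X\to X/M$. The transition maps on the fibres are multiplications, so all rows except the bottom one vanish in the limit. Hence $\varinjlim H^*(X/M;G)\cong H^*(X;G)$. □

**Proposition 4.2.** *Up to homotopy equivalence over $E$, we may take $D=E\times_{E/M_0}Z$, where $Z\to E/M_0$ is a minimal fibration with connected, degreewise finite fibres. Moreover, there is a multiple $M_1$ of $M_0$ such that each $f\in\Phi$ has a simplicial representative which covers $f_E$ and descends to $D/M$ whenever $M_1\mid M$.*

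*Proof.* The map $D^\alpha\to E^\alpha$ is surjective on $\pi_1$, and has finite kernel and cokernel on every homotopy group. Its homotopy fibre is therefore connected, with finite homotopy groups vanishing above degree $n$. A map between simple spaces with connected fibre is nilpotent, so its Moore–Postnikov tower has a principal refinement [HMR75, Chapter II, §2]. Thus $D^\alpha$ is obtained from $E^\alpha$ in finitely many stages. Each stage adjoins a cochain $c$ with values in a finite abelian group, subject to $\delta c=\kappa$ for a cocycle $\kappa$ on the previous stage.

By Lemma 4.1 we may choose each $\kappa$ periodic, and then the next stage is again a periodic space. This gives $D=E\times_{E/M_0}Z$ for some $M_0$ and some degreewise finite fibration $Z\to E/M_0$.

By homotopy lifting, represent $f\in\Phi$ by a map covering $f_E$. On a component of $D^m$, this map is specified by one cochain $c$ for each stage of the target. The reduction of $f_E$ modulo $M_0$ is periodic. So if the earlier cochains are periodic, then $\delta c$ is periodic, and by Lemma 4.1 the cochain $c$ differs from a periodic one by a coboundary. Changing $c$ by this coboundary is a vertical homotopy, which lifts through the later stages. By induction we make the $Z$-component of $f$ periodic. Let $M_1$ be a common period divisible by $M_0$.

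Finally, $Z\to E/M_0$ has a fibrewise deformation retract which is a minimal fibration [GJ99, §I.10]. Replace $Z$ by it, and compose the operations with the inclusion and the retraction. □

### 4.2 The Siggers identity

A finite idempotent algebra is **Taylor** if no subalgebra maps onto a two-element algebra whose operations are all projections. Such an algebra has a Siggers term operation [BJ01, Sig10, KMM14]. Taylor algebras are closed under subalgebras and quotients. They are also closed under extensions: if a homomorphism $h$ has Taylor codomain and Taylor fibres, then its domain is Taylor. Indeed, a map from a subalgebra onto a two-element projection algebra would be constant on the fibres of $h$, and so would factor through $h$. In particular, they are closed under finite products.

**Proposition 4.3.** *For every multiple $M$ of $M_1$, some term satisfies (1) strictly on $D/M$ and on $E/M$.*

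*Proof.* Put $X=D/M$ and $B=E/M$. Then $X\to B$ is a surjective minimal fibration over a minimal complex, and every component has exactly one vertex. By minimality, simplices of dimension greater than $n$ are determined by their faces. So an identity that holds on the finite set $X_n$ holds on all of $X$ and $B$.

The operations in $\Phi$ act on the finite set
$$\Pi=\coprod_\alpha\prod_{k=1}^n\big(\pi_k(X^\alpha)\times\pi_k(B^\alpha)\big).$$
They satisfy $\Xi$ on the homotopy groups of $D$, since its components are simple. The groups $\pi_k(B^\alpha)=\Lambda_k^\alpha/M$, on which they act by the maps $a_i$, are quotients of these. So are the groups $\pi_k(X^\alpha)$, because the fibre $ME^\alpha$ of $D^\alpha\to X^\alpha$ injects on homotopy groups into $E^\alpha$, and hence into $D^\alpha$. Therefore $\Xi$ holds on $\Pi$.

Choose a unary term $e$ with smallest image on $X_n$, and replace it by a power satisfying $e^2=e$ on $X$. The retract $X'=eX\to B'=eB$ is again a minimal fibration over a minimal complex. For $f\in\Phi$, the diagonal $u_f$ of $ef$ permutes $X'_n$. Hence $f'=u_f^{-1}ef$ is an idempotent operation on $X'$, and it is the restriction of a term. The operations $f'$ satisfy $\Xi$ on $e\Pi$. With these operations, the set of components and all homotopy groups of $X'$ and $B'$ are therefore Taylor algebras.

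Let $F$ be the fibre of $X'\to B'$ over a vertex. The fibres of $\pi_k(F)\to\pi_k(X')$ are cosets of a quotient of $\pi_{k+1}(B')$. The operations are idempotent group homomorphisms, so they commute with translations. Thus these cosets are Taylor, and so is $\pi_k(F)$.

We now show by induction that $B'_k$ and $X'_k$ are Taylor. For $k=0$ both are the set of components. For $k\ge1$, consider the homomorphisms
$$B'_k\to(B'_{k-1})^{k+1},\qquad X'_k\to(X'_{k-1})^{k+1}\times B'_k$$
given by the faces and the projection. Fix $z\in X'_k$. By minimality, the fibre through $z$ contains exactly one simplex from each vertical homotopy class, relative to the boundary, of lifts with the same boundary and projection as $z$. Taking the difference element with $z$ identifies this fibre with $\pi_k(F)$. The identification is natural and the operations fix $z$, so it is an isomorphism of algebras. Likewise, the nonempty fibres of the first map are isomorphic to homotopy groups of $B'$. Closure under extensions completes the induction.

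Hence $X'_n$ has a Siggers term operation $t$, and $t(ex_1,\dots,ex_4)$ is the required term. □

Write $\rho/M$ for the image of $\rho\subseteq[K,D]$ in $[K,D/M]$, and $\mathcal D/M$ for the set of these images.

**Proposition 4.4.** *Under (∗), $\mathcal D$ has a Siggers polymorphism.*

*Proof.* Let $V$ be the instance that Lemma 2.2 associates with (1). Terms are polymorphisms, so Proposition 4.3 gives a solution over $\mathcal D/M$ for every $M=j!\,M_1$.

Replace the scopes by their mapping cylinders, so that they become disjoint subcomplexes. Fix a simplicial representative of each element of each relation. By homotopy extension, each solution $V\to D/M$ may be assumed to agree on every scope with the reduction of such a representative. There are finitely many choices of representatives and finitely many simplicial maps $V\to Z$. So one combination of these occurs for infinitely many $j$.

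Lifting this map $V\to Z$ to $D$, with the chosen values on the scopes, means finding integral cocycles with prescribed residues modulo $M_0$ and prescribed restrictions. This is a finite system of linear equations over $\mathbb Z$. It is solvable modulo every positive integer, and hence is solvable, by the Smith normal form. □

## 5 The algorithm and the dichotomy

We continue to assume (∗). For $\rho\in\mathcal D$ of arity $K$ and a component $K_0$ of $K$, let
$$\Sigma(\rho,K_0)\subseteq\coprod_\alpha\prod_{k=1}^nH^k(K_0;\Lambda_k^\alpha\otimes\mathbb Q)$$
be the finite set of rational classes of the maps $\varphi r|_{K_0}$, for $r\in\rho$.

**Lemma 5.1.** *The set $\Sigma=\Sigma(\rho,K_0)$ has at most one element over each $\alpha$.*

*Proof.* Polymorphisms act on $\Sigma$ by formulas of the form (3), and the unary ones permute it since $\mathcal D$ is reduced. Composing a Siggers polymorphism with a power of its diagonal, we obtain a Siggers polymorphism $t$ which is idempotent on $\Sigma$.

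Suppose that two elements over $\alpha$ first differ in degree $k$, and let $z$ be one of them. Let $F$ be the set of differences $z'_k-z_k$, where $z'\in\Sigma$ lies over $\alpha$ and agrees with $z$ below degree $k$. Then $F$ is finite, contains $0$, and spans a nonzero rational vector space $T$. By (3) and idempotence, $F$ is closed under the linear part $\sum_{i=1}^4a_ix_i$ of $t$, and $\sum a_i=1$ on $T$. Identity (1) gives $a_3=a_4$ and $a_2=a_1+a_3$, so $2a_1+3a_3=1$ on $T$.

Each of $a_1$, $a_3$ and $2a_3=a_3+a_4$ maps $F$ into itself. Each therefore has finitely many powers on $T$, and its eigenvalues there are zero or roots of unity. It follows that $a_3$ is nilpotent on $T$. But then $a_1$ has eigenvalue $1/2$, a contradiction. □

Fix a multiple $M$ of $M_1$ such that $M/M_0$ annihilates the torsion of $H^*(K;\mathbb Z)$ for every arity $K$ in $\mathcal D$. Put $B=E/M$.

Consider an instance on $V$, and a component $W$ of $V$. Let $U_W\subseteq[W,E]$ consist of the classes $u$ with the following property: for every constraint $(K,x,\rho)$ and every component $K_0$ of $K$ mapped into $W$, the rational class of $ux|_{K_0}$ lies in $\Sigma(\rho,K_0)$. The set $U_W$ is closed under all terms.

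**Lemma 5.2.** *The instance is solvable if and only if it has a solution $\bar s\colon V\to D/M$ over $\mathcal D/M$ such that, for each $W$, the class of $\bar s|_W$ in $[W,B]$ is the reduction of an element of $U_W$.*

*Proof.* Necessity is clear. Conversely, adjust integral cocycles by coboundaries so that the given elements of the sets $U_W$ reduce exactly to the projection of $\bar s$. Since $D=E\times_B D/M$, this lifts $\bar s$ to a map $s\colon V\to D$.

For a constraint $(K,x,\rho)$, choose $r\in\rho$ whose reduction is homotopic to $\bar sx$. Lifting the homotopy gives $sx\simeq r+Mz$, where $z$ is a tuple of integral cocycles on each component of $K$. By Lemma 5.1, $\varphi sx$ and $\varphi r$ agree rationally, so $z$ represents torsion classes. By the choice of $M$, we have $Mz=M_0\,\delta w$ for some $w$. The simplicial group $M_0E^\alpha$ acts on $D^\alpha$, and $M_0\,\delta w$ is null-homotopic as a map into this group. Hence $sx\simeq r$. □

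It remains to express the condition involving $U_W$. This condition is linear, but the operations $f_E$ are not, and they need not preserve its individual equations. We therefore parametrise $U_W$ by polynomial maps.

Fix $W$. Let $\mathfrak a\subseteq H^*(W;\mathbb Z)$ be the ideal of classes whose pullbacks to all the components $K_0$ above are torsion. By Lemma 5.1, $U_W\cap[W,E^\alpha]$ is empty or is a coset of $\prod_k\mathfrak a^k\otimes\Lambda_k^\alpha$. Membership prescribes the values of cocycles on finitely many cycles of each $K_0$. Integer linear algebra [KB79] therefore computes, in polynomial time:

- the set $J$ of those $\alpha$ for which this coset exists;
- a representative $u^\alpha\colon W\to E^\alpha$ of it for each $\alpha\in J$;
- cocycles $u_1,\dots,u_g$, of degrees $k_1,\dots,k_g\in[n]$, generating the groups $\mathfrak a^1,\dots,\mathfrak a^n$.

If $J$ is empty, we reject. Otherwise put
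$$L=\prod_{\alpha\in J}E^\alpha/M,\qquad G_S=\prod_{i\in S}K(\mathbb Z/M,k_i)\quad(S\subseteq[g]),$$
and regard $G_S$ as the subspace of $G_{[g]}$ where the other coordinates vanish. Reduction modulo $M$ gives maps $\bar u_0=(\bar u^\alpha)_{\alpha\in J}\colon W\to L$ and $\bar u_i\colon W\to G_{\{i\}}$.

Call a class in $[L\times G_S,B]$ **admissible** if it has the form $\theta(x)+p(x,y)$. Here $\theta$ is a term in the variables $(x_\alpha)_{\alpha\in J}$. The coordinates of $p$ are homogeneous integer polynomials in the fundamental classes, and every monomial contains some $y_i$ with $i\in S$. Since the operations $f_E$ are polynomial, they preserve admissibility.

**Lemma 5.3.**

1. *The reductions of the elements of $U_W$ are exactly the classes $H\circ\langle\bar u_0,\dots,\bar u_g\rangle$ with $H\in[L\times G_{[g]},B]$ admissible.*
2. *A class $H\in[L\times G_{[g]},B]$ is admissible if and only if its restrictions to the spaces $L\times G_S$ with $|S|\le n$ are admissible.*

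*Proof.* 1. Evaluate $\theta+p$ on the integral classes $u^\alpha$ and $u_i$. The value of $\theta$ lies in $U_W$, and the coordinates of the value of $p$ lie in $\mathfrak a$. So the sum lies in $U_W$. Conversely, every element of $U_W$ is obtained with $\theta=x_\alpha$ and $p$ linear.

2. Necessity is clear. For sufficiency, note that $L\times G_{[g]}$ is connected, so $H$ is a tuple of cohomology classes of degree at most $n$. Let $\zeta_i$ be the operator on cohomology induced by setting the $i$-th coordinate to zero. The product $\prod_{i\in S}(1-\zeta_i)$ factors through cohomology relative to the subspace where some coordinate in $S$ vanishes. Since each $G_{\{i\}}$ is connected, this product vanishes in degrees below $|S|$. Expanding $1=\prod_i(\zeta_i+(1-\zeta_i))$ gives
$$H=\sum_{|S|\le n}\ \sum_{T\subseteq S}(-1)^{|S\setminus T|}H_T,\qquad H_T=\Big(\prod_{i\notin T}\zeta_i\Big)H.$$
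By assumption, $H_\emptyset$ is given by a term, and $H_T=H_\emptyset+p_T$ where every monomial of $p_T$ contains some $y_i$. For $S\ne\emptyset$, the copies of $H_\emptyset$ in the inner sum cancel. Thus $H$ is admissible. □

**Proposition 5.4.** *Under (∗), $\mathrm{CSP}(\mathcal D)$ is in P.*

*Proof.* Fix $W$ as above. For $0\le i\le g$, let $F_i^d$ be the union of the spaces $G_S$ with $S\subseteq\{i+1,\dots,g\}$ and $|S|\le d$. In the product cell structure on $G_{\{i+1,\dots,g\}}$, every cell outside $F_i^d$ has dimension greater than $d$. So for every space $X$, restriction is a bijection
$$[X\times G_{\{i+1,\dots,g\}},B]\cong[X\times F_i^d,B]\qquad(d\ge n+1).\tag{4}$$

We ask for a simplicial map $\bar s\colon V\to D/M$ that is a solution over $\mathcal D/M$. For each $W$ we also ask for simplicial maps
$$h\colon L\times F_0^{n+1}\to B,\qquad h_i\colon W\times F_i^{n+2}\to B\quad(0\le i\le g),\qquad h'\colon W\times\Delta^1\to B,$$
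subject to the following conditions.

- (a) The class of $h$ on $L\times G_S$ is admissible whenever $|S|\le n$.
- (b) $h_0(w,y)=h(\bar u_0(w),y)$ for $y\in F_0^{n+1}$.
- (c) $h_i(w,y)=h_{i-1}(w,\bar u_i(w),y)$ for $1\le i\le g$ and $y\in F_i^{n+1}$.
- (d) $h'$ is a homotopy from $h_g\colon W\to B$ to the projection of $\bar s|_W$.

Suppose that such maps exist. By (4), the class of $h$ extends to a class $H$ on $L\times G_{[g]}$, which is admissible by Lemma 5.3. We claim that
$$h_i(w,y)\simeq H(\bar u_0(w),\dots,\bar u_i(w),y)\quad\text{on }W\times F_i^{n+2}.$$
Condition (b), or (c) and induction, gives this on $W\times F_i^{n+1}$, and (4) extends it to $W\times F_i^{n+2}$. Taking $i=g$, we see from (d) and Lemmas 5.3 and 5.2 that the instance is solvable. Conversely, if it is solvable, those lemmas supply $\bar s$ and a simplicial representative $H$. The displayed formula then defines the maps $h_i$, and (a)–(d) can be satisfied.

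Finding these maps is a CSP over finite sets. Maps into $B$ are given on each component by cocycles of degree at most $n$, so only $(n+1)$-skeleta matter. Take one variable for each simplex of dimension $k\le n+1$ in each source, with values in $(D/M)_k$ or $B_k$. There are polynomially many variables, because each $F_i^{n+2}$ is a union of at most $(g+1)^{n+2}$ spaces from a fixed finite list.

The relations used are equality, the graphs of the face, degeneracy and projection maps, the conditions that a map on an arity has its class in $\rho/M$, and admissibility for $|S|\le n$. They belong to a finite list independent of the instance, and all are preserved by $\Phi$. The maps $\bar u_i$ introduce no further relations, since they only determine which variables are equated.

By Proposition 4.3, one term is Siggers on all the sets of values. Taking the product of these sets as a single domain, we obtain a finite language with a Siggers polymorphism. Theorem 1.1 now applies. □

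*Proof of Theorem 1.4.* By Proposition 3.5, we may assume that $D$ is $n$-split and $\mathcal D$ is reduced. If there is a $1$-selection, then the problem is NP-hard by Proposition 2.3. In that case there is no Siggers polymorphism, because the two sides of (1) differ in every position. Otherwise (∗) holds, and $\mathcal D$ is easy by Propositions 4.4 and 5.4. □

## 6 Applications and limits

### 6.1 Maps to spheres and minimax problems

**Corollary 6.1.** *Fix a prime $p$ and integers $r\ge2$ and $d\ge2r$. On complexes of dimension at most $d$, the problem of Example 1.3 is in P if $r$ and $p$ are both odd or if $r\in\{3,7\}$. Otherwise it is NP-hard.*

*Proof.* Put $D=P_{d-1}S^r$. An operation with degrees $a_1,\dots,a_m$ on its axes is a polymorphism exactly when $\sum a_i\equiv1\pmod p$. It satisfies $a_ia_j[\iota,\iota]=0$ for $i\ne j$, where $[\iota,\iota]\in\pi_{2r-1}(S^r)$ is the Whitehead square. This element has infinite order for even $r$, and order $2$ for odd $r\ne1,3,7$ [Ada60]. So in the cases claimed to be hard, exactly one $a_i$ is nonzero modulo $p$. This defines a $1$-selection.

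In the other cases the localisation $D_{(p)}$ is a connected H-space [Ada61]. Homotopy classes of maps into it admit a natural division, and $(x_3/x_1)x_4$ is an idempotent Siggers operation. Hence the instance that Lemma 2.2 associates with (1) has a solution in $D_{(p)}$. Now $D_{(p)}$ is a telescope of self-maps of $D$ with degrees congruent to $1$ modulo $p$. These act identically on $[K,D]=\mathbb Z/p$. By compactness, the solution factors through a finite stage, giving a Siggers polymorphism on $D$. Theorem 1.4 applies. □

The tropical valued CSP of [FIK21] also has a homotopical version, in the quantaloid $\overline{\mathbb R}\mathbf{Ho}$. Let $D$ be $P_nY$ as in Theorem 1.4. Let $\mathcal R$ be a finite set of functions $\rho\colon[K,D]\to\mathbb Q\cup\{\infty\}$, where each $K$ is a finite complex and each $\rho$ is finite on only finitely many classes. Given $V$ and a nonempty list of quadruples $(K,x,\beta,\rho)$ with $\beta\in\mathbb Q$ and $\rho\in\mathcal R$, the task is to compute
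$$\min_{s\in[V,D]}\ \max_{(K,x,\beta,\rho)}\big(\rho(sx)-\beta\big).$$

**Corollary 6.2.** *This value is computable in polynomial time if some Siggers operation $t$ in $\mathbf{Ho}$ satisfies $\rho(t(r_1,\dots,r_4))\le\max_i\rho(r_i)$ for all $\rho\in\mathcal R$ and all $r_i$. Otherwise computing it is NP-hard.*

*Proof.* We use the threshold argument of [FIK21, Section 5.1]. The sublevel sets of the members of $\mathcal R$ at finite levels form a language, and the inequality says that $t$ preserves it. The optimum is $\infty$ or one of polynomially many numbers $\rho(r)-\beta$. Comparing it with such a number is an instance over this language. Conversely, an instance with constraints $\rho(sx)\le\beta$ is solvable exactly when the corresponding optimum is at most $0$. Apply Theorem 1.4. □

### 6.2 The role of the hypotheses

**Proposition 6.3.** *There are a finitely presented group $G$ and a language on $K(G,1)$, consisting of one singleton relation, that has a Siggers polymorphism and an undecidable CSP.*

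*Proof.* Let $Q$ be a finitely presented group with unsolvable word problem. Let $G=C(\mathfrak c,Q)\rtimes\mathsf V$, where $C(\mathfrak c,Q)$ is the group of locally constant functions on the Cantor set and $\mathsf V$ is Thompson's group. This is a labelled Thompson group; see [WWZZ25].

The group $G$ is finitely presented. Indeed, $C(\mathfrak c,Q)$ is generated by copies $Q_A$ of $Q$ indexed by the nonempty clopen sets, subject to $[Q_A,Q_{A'}]=1$ and $q_Aq_{A'}=q_{A\cup A'}$ for disjoint $A,A'$. The finitely presented group $\mathsf V$ has finitely many orbits on these sets and on disjoint pairs of them. The stabilisers of the sets are $\mathsf V$ and $\mathsf V\times\mathsf V$, which are finitely generated.

A partition of $\mathfrak c$ into three basic clopen sets gives an embedding $c\colon G^3\to G$. An element of $\mathsf V$ permuting these sets cyclically conjugates $c(x,y,z)$ to $c(y,z,x)$. Hence $t(x_1,x_2,x_3,x_4)=c(x_2,x_3,x_4)$ induces a Siggers operation on $K(G,1)$ in $\mathbf{Ho}$.

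Let $K$ be a finite complex with fundamental group $Q$. Let $\rho$ consist of the class $K\to K(G,1)$ given by the constant functions. Since $c(q,q,q)=q$ for constant functions, $t$ preserves $\rho$. Given a word $w$, attach a disc to $K$ along $w$ and impose $\rho$ on $K$. This instance is solvable exactly when $w=1$ in $Q$. □

**Remark 6.4.** Unless P = NP, Theorem 1.4 also fails for infinite relations. On $D=S^1$, take the relations $\{1\}$ and $\mathbb Z\setminus\{0\}$ in $[S^1,S^1]=\mathbb Z$. An instance is a system of integer linear equations and disequations. It is solvable exactly when the equations are solvable and no single disequation fails on all their solutions, so the problem is in P. A Siggers operation $\sum a_ix_i$ preserving $\{1\}$ has $a_3=a_4$ and $2a_1+3a_3=1$. It thus has two nonzero coefficients, and cannot preserve $\mathbb Z\setminus\{0\}$. ∎

## References

- [Ada60] J. F. Adams. On the non-existence of elements of Hopf invariant one. *Ann. of Math.* 72, 1960.
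- [Ada61] J. F. Adams. The sphere, considered as an H-space mod $p$. *Quart. J. Math.* 12, 1961.
- [ALM⁺98] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.
- [AM69] M. Artin and B. Mazur. *Etale Homotopy*. Lecture Notes in Math. 100, Springer, 1969.
- [BBKO21] L. Barto, J. Bulín, A. Krokhin and J. Opršal. Algebraic approach to promise constraint satisfaction. *J. ACM* 68, 2021.
- [BJ01] A. Bulatov and P. Jeavons. Algebraic structures in combinatorial problems. Technical report MATH-AL-4-2001, TU Dresden, 2001.
- [BK23] J. Bulín and M. Kompatscher. Short definitions in constraint languages. *MFCS*, 2023.
- [BKW17] L. Barto, A. Krokhin and R. Willard. Polymorphisms, and how to use them. *Dagstuhl Follow-Ups* 7, 2017.
- [BMMM18] M. Bodirsky, B. Martin, M. Mamino and A. Mottet. The complexity of disjunctive linear Diophantine constraints. *MFCS*, 2018.
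- [Bul17] A. Bulatov. A dichotomy theorem for nonuniform CSPs. *FOCS*, 2017.
- [ČKM⁺14a] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek and U. Wagner. Polynomial-time computation of homotopy groups and Postnikov systems in fixed dimension. *SIAM J. Comput.* 43, 2014.
- [ČKM⁺14b] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek and U. Wagner. Extendability of continuous maps is undecidable. *Discrete Comput. Geom.* 51, 2014.
- [FIK21] S. Fujii, Y. Iwamasa and K. Kimura. Quantaloidal approach to constraint satisfaction. *ACT*, 2021. arXiv:2107.01778.
- [Fre70] P. Freyd. Homotopy is not concrete. In *The Steenrod Algebra and its Applications*, Springer, 1970.
- [GJ99] P. Goerss and J. F. Jardine. *Simplicial Homotopy Theory*. Birkhäuser, 1999.
- [GR02] M. Goldmann and A. Russell. The complexity of solving equations over finite groups. *Inform. and Comput.* 178, 2002.
- [HMR75] P. Hilton, G. Mislin and J. Roitberg. *Localization of Nilpotent Groups and Spaces*. North-Holland, 1975.
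- [KB79] R. Kannan and A. Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. *SIAM J. Comput.* 8, 1979.
- [KMM14] K. Kearnes, P. Marković and R. McKenzie. Optimal strong Mal'cev conditions for omitting type 1 in locally finite varieties. *Algebra Universalis* 72, 2014.
- [KOWŽ23] A. Krokhin, J. Opršal, M. Wrochna and S. Živný. Topology and adjunction in promise constraint satisfaction. *SIAM J. Comput.* 52, 2023.
- [Man23] F. Manin. Rational homotopy type and computability. *Found. Comput. Math.* 23, 2023.
- [Nas20] E. Naslund. The partition rank of a tensor and $k$-right corners in $\mathbb F_q^n$. *J. Combin. Theory Ser. A* 174, 2020.
- [Raz98] R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27, 1998.
- [Ser53] J.-P. Serre. Groupes d'homotopie et classes de groupes abéliens. *Ann. of Math.* 58, 1953.
- [Sig10] M. Siggers. A strong Mal'cev condition for locally finite varieties omitting the unary type. *Algebra Universalis* 64, 2010.
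- [Tay77] W. Taylor. Varieties obeying homotopy laws. *Canad. J. Math.* 29, 1977.
- [Vok17] L. Vokřínek. Decidability of the extension problem for maps into odd-dimensional spheres. *Discrete Comput. Geom.* 57, 2017.
- [WWZZ25] F. Wu, X. Wu, M. Zhao and Z. Zhou. Embedding groups into boundedly acyclic groups. *J. Lond. Math. Soc.*, 2025.
- [Zhu20] D. Zhuk. A proof of the CSP dichotomy conjecture. *J. ACM* 67, 2020.
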